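# The Cost of Exceeding the Ratio 0.5 with Lexicographic Algorithms for the Multiple Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study algorithms for the multiple knapsack problem that fill the knapsacks in nondecreasing order of size, try $k$ orderings of the items, and keep the best result. Each ordering compares items by size and utility alone and is fixed in advance. Khutoretskii, Bredikhin, and Zamyatin obtained the approximation ratio $0.5$ with $k=2$. We prove that, for integer sizes and utilities up to $2^L$ and every sufficiently small fixed $\delta>0$, the least $k$ giving the ratio $0.5+\delta$ is $\Theta(L)$. The lower bound holds even if all utilities equal 1 and the optimum is arbitrarily large. For such problems the obstacle is the order of the knapsacks. If they may also be filled in the reverse order, a constant number of orderings gives the ratio $0.5+\delta$ whenever no utility exceeds $\delta$ times the optimum.

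Keywords: *multiple knapsack problem, lexicographic ordering, priority algorithm, lower bound, approximation ratio*

## INTRODUCTION

In the multiple knapsack problem (MKP), $m$ knapsacks of given sizes are loaded with indivisible items, each having a size and a utility, so as to maximize the total utility. The problem is NP-hard. It has polynomial approximation schemes [2, 3], but these are far more complicated than greedy algorithms.

Khutoretskii, Bredikhin, and Zamyatin [1] considered lexicographic *packings*: the knapsacks are taken by nondecreasing size, and each is filled greedily from a sorted list of the remaining items. Extending a result of [4] for one knapsack, they showed that the better of two packings is 0.5-approximate. One sorts the items by efficiency (utility per unit size), the other by utility. They also recommend running several algorithms and keeping the best solution. This raises the question of how many orderings must be added before the guarantee improves.

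Orderings fixed before the input is seen are the subject of the fixed priority model [5]. The lower bounds in [6] concern one such ordering and many possible sequences of decisions. In our question the decisions are prescribed and the orderings are many. For unit utilities, the single ordering by nondecreasing size has the ratio $3/4$ with equal knapsacks [7] and $1/2$ with unequal ones [8]. For one knapsack of unknown size, $1/2$ is the best ratio of a single ordering computed from the whole set of items [9]. The effect of bit length on online packing into equal knapsacks with advice is studied in [10]. We know of no published bound on the number of orderings needed to exceed $0.5$ for MKP.

The purpose of this article is to find that number up to a constant factor. Let the sizes and utilities be integers up to $2^L$. For fixed $\delta>0$ and large $L$, the ratio $0.5+\delta$ requires more than $L/(8\log_2(8/\delta))$ orderings (Corollary 1). Conversely, $O(L)$ orderings give the ratio $0.5+\delta_0$ for any number of knapsacks, where $\delta_0>0$ is an absolute constant (Theorem 2). We do not compute $\delta_0$.

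The lower bound is an effect of having many knapsacks. In our examples each item contributes an arbitrarily small part of the optimum, and for bounded $m$ the efficiency ordering alone solves such problems almost exactly. The bound also depends on the order of the knapsacks chosen in [1]. If the reverse order is allowed as well, then on problems with small utilities relative to the optimum a constant number of orderings exceeds $0.5$, even for real data (Theorem 3).

Several tools are standard: an adversary using nested intervals (compare [6]), an exponential potential, shifted grids [11], and separate treatment of the items of large utility [12]. The prices in Section 4 are a dual form of the linear relaxation argument of [1].

## 1. FORMALIZATION OF THE PROBLEM

Let $A=\{1,\dots,m\}$ be the set of knapsacks, with sizes $Q(1)\le\dots\le Q(m)$. An item $b$ has size $q(b)>0$, utility $v(b)>0$, and efficiency $d(b)=v(b)/q(b)$. For a set $X$ of items, $q(X)$ and $v(X)$ denote the corresponding sums. We say that $b$ *fits* $a$ if $q(b)\le Q(a)$. Items that fit no knapsack are deleted.

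A *placement* $O$ consists of disjoint sets $O(a)$ with $q(O(a))\le Q(a)$; we also write $O$ for their union. Let $V^*$ be the largest utility of a placement, and let $v_{\max}$ be the largest utility of an item. The class $\mathcal P_L$ consists of the problems whose item sizes and utilities belong to $\{1,\dots,2^L\}$. Put $x^+=\max\{x,0\}$.

A *rule* is a total order on the possible pairs $(q,v)$. It may depend on $L$, but not on the problem. It sorts the items into a list in which identical items are consecutive. Ties left by our descriptions of rules are broken in any fixed way.

The *direct packing* of a list (Algorithm GI of [1]) visits the knapsacks $1,\dots,m$. Each scans the unplaced items and accepts every item for which it still has room. Equivalently, the items are taken in turn, and each goes to the first knapsack with room for it. The *reverse packing* visits the knapsacks $m,\dots,1$. Packings are direct unless stated otherwise.

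Denote by $k(\delta,L)$ the least number of rules such that, for every problem in $\mathcal P_L$, one of their direct packings has utility at least $(1/2+\delta)V^*$.

**Lemma 1.** *The direct packing has the following properties.*

(i) *Let $K$ be an initial segment of the list and $p\in A$. If at least $a-p+1$ items of $K$ fit $a$ for every $a\ge p$, then at least $m-p+1$ items of $K$ are placed.*

(ii) *Let $C=\sum_aQ(a)$, let $l(a)$ be the total size placed in $a$, and let $O$ be any placement. Then*
$$\sum_a|2l(a)-Q(a)|\le 2\sum_al(a)-C+2\bigl(C-q(O)+Q(m)\bigr).$$

(iii) *If the list is sorted by nondecreasing size and $r\ge1$ items are placed, then no placement has more than $2r-1$ items.*

*Proof.* (i) This is clear if every $a\ge p$ receives an item of $K$. Otherwise take the last $a$ that receives none. At least $a-p+1$ items of $K$ are placed before it, and at least $m-a$ after it.

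(ii) Let $e$ be the last empty knapsack ($e=0$ if there is none), and put $C'=\sum_{a\le e}Q(a)$. All items of $O(1),\dots,O(e)$ fit $e$, so they are placed before $e$. Hence $\sum_{a\le e}l(a)\ge C'-(C-q(O))$, and
$$\sum_{a\le e}|2l(a)-Q(a)|\le C'\le\sum_{a\le e}(2l(a)-Q(a))+2(C-q(O)).$$
If $e<a<a'$, then $a$ rejected an item of $a'$, so $Q(a)-2l(a)<l(a')-l(a)$. Telescoping over the knapsacks that are less than half full gives $\sum_{a>e}(Q(a)-2l(a))^+\le Q(m)$. This proves (ii).

(iii) Let $a$ receive $r_a$ items. No placement has in $a$ more than $r_a$ of the items that the packing left unplaced by $1,\dots,a-1$. So every placement has at most $r+(r-r_m)$ items. If $r_m=0$, the packing has placed all items. Lemma 1 is proved. □

## 2. THE LOWER BOUND

Fix $k\ge1$ rules, an integer $m\ge2$, and a number $\beta\in(0,1]$ such that
$$L\ge 8m+4k\log_2(4/\beta).\tag{1}$$
In this section all utilities equal 1, so each rule is an order on the sizes. The parameter $m$ will count groups of equal knapsacks.

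### 2.1. Choice of the Sizes

Put $h=\lfloor(L-2)/4\rfloor$ and $H=16^h$. We maintain an interval $I$ of integers, a nonempty set $X\subseteq I$, and a count $e_i$ of *errors* for the $i$th rule. Initially $X=I=[3H,4H)$, all counts are zero, and all rules are *active*.

At each step, cut $I$ into 16 equal parts. Call a part *rich* if it contains at least $|X|/32$ points of $X$. The rich parts together contain more than half of $X$.

(a) If the rich parts lie among three consecutive parts, replace $I$ by a part containing more than $|X|/6$ points, and replace $X$ by its intersection with that part.

Otherwise, two rich parts have at least two other parts between them. Let $X_1$ and $X_2$ be the intersections of $X$ with the left and the right one. For each active rule $i$, let $z_i$ be its first element in $X_2$, and let $E_i$ be the set of elements of $X_1$ that follow $z_i$ in this rule.

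(b) If $|E_i|\ge\beta|X_1|$ for some active $i$, choose $z_i$ as a *blocking size* and make this rule inactive. Replace $I$ by the left part and $X$ by $E_i$.

(c) Otherwise, choose a *chain size* $s\in X_1$ and add one error to each active rule with $s\in E_i$. Select $s$ to minimize the new value of $\sum_i2^{e_i}$. Replace $I$ by the right part and $X$ by $X_2$.

Stop when $m-1$ chain sizes $s_1,\dots,s_{m-1}$ have been chosen, and choose a last size $u\in X$.

**Lemma 2.** *The procedure stops in fewer than $h$ steps. Each rule has at most $\log_2k+2\beta m$ errors, and none if $\beta\le1/k$. If a size $x$ is chosen before $x'$, then*
$$|x-u|>2|x'-u|.\tag{2}$$
*The chain sizes are less than $u$, and the blocking sizes are greater than $u$.*

*Proof.* Steps (a), (b), and (c) multiply $|X|/|I|$ by at least $2$, $\beta/2$, and $1/2$, respectively. This ratio starts at 1 and never exceeds 1. There are at most $k$ steps (b) and $m-1$ steps (c), and hence at most $m-1+k\log_2(2/\beta)$ steps (a). The total is at most $2(m-1)+k\log_2(4/\beta)$, which is less than $h$ by (1). In particular, every required subdivision is possible.

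At step (c), a uniformly random $s$ would multiply $\sum_i2^{e_i}$ by at most $1+\beta$ on average. Thus $2^{e_i}\le k(1+\beta)^{m}$ at the end. If $\beta\le1/k$, the sets $E_i$ do not cover $X_1$, so no error occurs.

When $x$ is chosen, its distance from the new interval $I$ exceeds $2|I|$, and all later sizes lie in this interval. This gives (2) and the last assertion. Lemma 2 is proved. □

### 2.2. Construction of the Problem

**Theorem 1.** *Assume (1). For any $k$ rules and any integer $T\ge1$, there is a problem in $\mathcal P_L$ with unit utilities, $mT$ knapsacks, and $V^*=(2m-1)T$ on which the direct packing of each rule places at most*
$$(m+\log_2k+2\beta m)\,T$$
*items. If $\beta\le1/k$, each places at most $mT$ items.*

*Proof.* Take $T$ items of each chain size, $mT$ items of each blocking size, and $mT$ items of size $u$. Form $m$ groups of $T$ knapsacks. The knapsacks of group 1 have size $4H$, and those of group $j\ge2$ have size $u+s_{j-1}$. These sizes increase with $j$. Every item fits every knapsack, no knapsack holds three items, and no knapsack of group 1 holds two.

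Suppose that a knapsack of group $j\ge2$ holds items of sizes $x$ and $x'$, where $x$ was chosen no later than $x'$. Call $x$ the *older* size of the pair. Then
$$(x-u)+(x'-u)\le s_{j-1}-u<0.$$
By (2), $x$ is a chain size $s_i$. The left side is at least $2(s_i-u)$, so (2) also gives $j>i$.

In particular, there are at most $(m-1)T$ pairs. Putting $u$ in every knapsack and adding $s_{j-1}$ in group $j$ attains this number. Hence $V^*=(2m-1)T$.

Fix a rule for which the choice of $s_i$ was not an error. We show that its packing has no pair with older size $s_i$.

Suppose first that some blocking size $z$, chosen before $s_i$, precedes in this rule both $s_i$ and all sizes chosen after $s_i$. Once the $mT$ items of size $z$ have been scanned, no knapsack is empty. Every knapsack therefore contains a size chosen before $s_i$, and the claim follows.

If there is no such $z$, the rule was active when $s_i$ was chosen. As there was no error, $s_i$ precedes all sizes chosen later. Consequently no earlier blocking size precedes $s_i$. Thus the items of size $s_i$ are among the first $iT$ items of the list, and they go to the first $iT$ knapsacks. But a pair with older size $s_i$ requires a group $j>i$.

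So the packing has at most $T$ pairs for each error. Lemma 2 completes the proof of Theorem 1. □

**Corollary 1.** *For each $\delta\in(0,1/2)$ and all sufficiently large $L$,*
$$k(\delta,L)>\frac{L}{8\log_2(8/\delta)}.$$
*This remains true if the guarantee is required only for unit utilities and for $V^*$ above any prescribed bound.*

*Proof.* Suppose that $k$ is at most the right side. Then (1) holds with $\beta=\delta/2$ and $m=\lfloor L/16\rfloor$. The bound on the ratio given by Theorem 1 is independent of $T$ and tends to $1/2+\delta/2$ as $L\to\infty$. □

## 3. FILLING MORE THAN HALF OF THE TOTAL SIZE

In this section only sizes matter. We are given knapsacks of total size $C$, a set of *regular* items, and a placement $O$ of regular items. Put
$$\Delta=C-q(O)+Q(m).$$
A *run* is the direct packing of a list containing all regular items in a prescribed order, with arbitrary *additional* items inserted anywhere. Let $\ell$ be the total size placed by the run, and let $f$ be the total size of the additional items placed. By Lemma 1(ii),
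$$\ell\ge C/2-\Delta.\tag{3}$$
We write dec and inc for the orders by nonincreasing and nondecreasing size.

### 3.1. Structure of Weak Runs

Consider a sequence of such data with $\Delta=o(C)$. A run, chosen for each member of the sequence, is *weak* if $\ell\le C/2+o(C)$ and $f=o(C)$. The estimates below are uniform over the knapsacks and items concerned.

**Lemma 3.** (i) *For a weak run there is a positive $\gamma=o(1)$ such that, apart from knapsacks of total size $o(C)$, every knapsack $a$ is* simple*: it contains just one item $b$, this item is regular, and $|q(b)-Q(a)/2|\le\gamma Q(a)$.*

(ii) *Suppose that a run in the order dec is weak. Then there are a number $s$ and a set of knapsacks of total size $C-o(C)$, each of which has size $(2+o(1))s$ and contains in $O$ two items of size $(1+o(1))s$.*

*Proof.* (i) Lemma 1(ii) gives $\sum_a|2l(a)-Q(a)|=o(C)$. Let $\gamma\to0$ so slowly that the knapsacks with $|l(a)-Q(a)/2|>\gamma Q(a)$ have total size $o(C)$, and discard them.

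If $a<a'$ remain and $a'$ contains an item of size at most $Q(a')/3$, then $a$ rejected this item. So $(1/2-\gamma)Q(a)<Q(a')/3$, and $Q(a)<\frac34Q(a')$. Hence all such $a'$ have total size at most $4Q(m)=o(C)$. Each of the other remaining knapsacks contains exactly one item. Those in which it is additional have total size at most $3f=o(C)$.

(ii) Let $2s$ be the largest size of a simple knapsack, and put $\kappa=(1+2\gamma)/(1-2\gamma)$. Let $F(t)$ be the total size of the simple knapsacks of size at most $t$. Let $U(t)$ be the total size of the regular items of size at most $(1/2+\gamma)t$.

For $t\le2s/\kappa$ all these items are placed, since the largest simple knapsack has room for any of them. A simple knapsack containing one has size at most $\kappa t$. Therefore
$$U(t)\le(1/2+\gamma)F(\kappa t)+o(C).\tag{4}$$

If $a$ is simple and $b\in O(a)$ has size greater than $(1/2+\gamma)Q(a)$, then $b$ was scanned while $a$ was empty. So $b$ lies in an earlier knapsack, which cannot be simple. These items have total size $o(C)$, and consequently $F(t)\le U(t)+o(C)$.

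Thus $F(t)\le\frac23F(\kappa t)+o(C)$ for all $t\le 2s/\kappa$. Iterating $i=\lceil\gamma^{-1/2}\rceil$ times gives $F(2s\kappa^{-i})=o(C)$, where $\kappa^i\to1$. By (4), also $U(2s\kappa^{-i-1})=o(C)$.

Hence, apart from total size $o(C)$, the placement $O$ consists of items of size $(1+o(1))s$ in knapsacks of size $(2+o(1))s$. Each such knapsack holds at most two such items. Since $q(O)=C-o(C)$, assertion (ii) follows. Lemma 3 is proved. □

Call the knapsacks in (ii) *paired*, and number them $1,\dots,N$ in their original order. Then $C=(2+o(1))Ns$ and $N\to\infty$. Denote their sizes by $Q_i$ and their two items by $b_i,b_i'$, so that
$$q(b_i)\le q(b_i'),\qquad q(b_i)+q(b_i')\le Q_i.\tag{5}$$

### 3.2. Colored Orderings

There are $45L$ colorings of $\{1,\dots,2^L\}$ in black and white with the following property: for any $x\ne x'$, at least $1/8$ of the colorings make $x$ black and $x'$ white. Indeed, for independent uniform colorings, Hoeffding's inequality bounds the probability of failure for one ordered pair by $e^{-45L/32}<4^{-L}$.

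Fix such colorings. Each defines a *colored order*: first the white sizes in increasing order, then the black sizes in increasing order. Let $\Pi_L$ consist of dec, inc, and the colored orders. Give dec and inc probability $1/3$ each, and divide the remaining probability equally among the colorings.

**Lemma 4.** *There is an absolute constant $\varepsilon>0$ with the following property. If the regular sizes lie in $\{1,\dots,2^L\}$ and a run is given for every $\pi\in\Pi_L$, then*
$$\mathbb E\,\ell_\pi\ge(1/2+\varepsilon)C-(\Delta+\mathbb Ef_\pi)/\varepsilon.$$

*Proof.* Otherwise there are counterexamples with $\varepsilon\to0$ and possibly varying $L$. For them $\Delta+\mathbb Ef_\pi=o(C)$ and $\mathbb E\ell_\pi\le C/2+o(C)$. By (3) and Markov's inequality, the runs dec and inc and all but an $o(1)$ fraction of the colored runs are weak, with common error bounds. Apply Lemma 3.

In a weak run, call a knapsack *good* if it is both paired and simple. All but $o(N)$ paired knapsacks are good, and only $o(N)$ items of size at least $s/2$ are placed in knapsacks that are not good.

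Consider the run inc. Let $j<j'$ be good knapsacks with items $z$ and $z'$. The item $z'$ fits $j$ but was rejected by it, so $z'$ was scanned after $z$. For $i\le j$, (5) gives
$$2q(b_i)\le Q_j<q(z)+q(z')\le2q(z').$$
Let $Z$ be the set of items in good knapsacks with numbers above $N/2$, and let $q^*$ be their largest size. Then $|Z|=N/2-o(N)$ and
$$q(b_i)<q(z)\qquad(i\le N/4,\ z\in Z).\tag{6}$$
Moreover, $q(b_i)<q^*$ for all but $o(N)$ indices $i$. Every regular item of size less than $q^*$ is placed, because it was scanned while a knapsack that it fits was empty and did not enter that knapsack. At most $N+o(N)$ items of size at least $s/2$ are placed. Hence
$$q(b_i')\ge q^*\quad\text{for all but }o(N)\text{ indices }i.\tag{7}$$

Put $N_0=\lfloor N/64\rfloor$. For each coloring, multiply the fraction of black items among $b_1,\dots,b_{N_0}$ by the fraction of white items in $Z$. By (6), this product has mean at least $1/8$. It is therefore at least $1/16$ for at least $1/16$ of the colorings. Choose one of these whose run is weak. Both fractions are then at least $1/16$.

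In this run, let $j$ be the first good knapsack with $j>N_0$, and let $z$ be its item. There are at least $N/32-o(N)$ white items in $Z$, and at most $N_0+o(N)$ of them lie in knapsacks before $j$. So they cannot all precede $z$ in the list. It follows that $z$ is white and $q(z)\le q^*$.

By (7), at least $N_0/16-o(N)$ indices $i\le N_0$ have $b_i$ black and $q(b_i')\ge q^*$. For each of them $q(b_i)+q(z)\le Q_i\le Q_j$, so $b_i$ is placed before $j$. Its knapsack is not good, for otherwise it would have been empty when the white item $z$ was scanned and would have accepted $z$. Only $o(N)$ items can be placed in this way, a contradiction. Lemma 4 is proved. □

### 3.3. The Reverse Packing

Take a run in the order dec, with parameters $\ell$ and $f$. Take also a reverse packing in the order inc, with arbitrary additional items inserted and with some regular items *withdrawn* from the list. Let $\ell'$ be the total size of the regular items that are withdrawn or placed by it. Let $f'$ be the total size of the additional items it places.

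**Lemma 5.** *There are absolute constants $\varepsilon,\alpha\in(0,1)$ such that, for arbitrary real sizes,*
$$(1-\alpha)\ell+\alpha\ell'\ge(1/2+\varepsilon)C-(\Delta+f+f')/\varepsilon.$$

*Proof.* We claim that, for some $\xi\in(0,1/2)$, the inequality $\Delta+f+f'\le\xi C$ implies $\max\{\ell,\ell'\}\ge(1/2+\xi)C$. Together with (3) and $\ell'\ge0$, this gives the lemma with $\alpha=\xi/2$ and $\varepsilon=\xi^2/2$.

Take counterexamples with $\xi\to0$. The run dec is weak, so Lemma 3(ii) applies. Since $\ell'\le Ns+o(C)$, some $b_i$ or $b_i'$ is neither withdrawn nor placed by the reverse packing. Every paired knapsack therefore receives a load of at least $(1-o(1))s$. It follows that the withdrawn items have total size $o(C)$. It also follows that all but $o(N)$ paired knapsacks have load at most $1.1s$, of which at most $0.1s$ is additional.

Let $j$ be the second of these knapsacks to be visited, so $j=N-o(N)$. The first has more than $0.8s$ of free space. Hence $j$ contains just one item $z$, and $z$ is regular. The knapsacks visited before $j$ have total size $o(C)$, so some $b_i$ with $i\le j$ reaches $j$ and is rejected. Then $q(z)\le q(b_i)$, and (5) gives $q(z)+q(b_i)\le Q_j$, a contradiction. Lemma 5 is proved. □

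From now on, fix $\varepsilon\le1/2$ for which both Lemmas 4 and 5 hold.

## 4. COMBINED ALGORITHMS

### 4.1. The Rules and the Scheme of the Proof

Let G and M be the rules of [1], by nonincreasing efficiency and nonincreasing utility. Denote the utilities of their packings by $V_G$ and $V_M$. We add two kinds of rules.

*Level rules.* Put $\theta=1+\varepsilon$ and $S=\lceil36/\varepsilon^2\rceil$. For a shift $\sigma\in\{0,\dots,S-1\}$, let $t_j=\theta^{j+\sigma/S}$, $j\in\mathbb Z$. The numbers in $[t_j,t_{j+1})$ have *level* $j$, and zero has level $-\infty$. The level of an item is that of its efficiency. The rule $(\sigma,\pi)$ sorts by nonincreasing level, and within a level by the order $\pi$ on sizes.

*Threshold rules.* Given an integer $J\ge1$, let $t$ range over the powers of $1+1/J$ in $[1,2^L]$. The rules $\mathrm G_t$ and $\mathrm M_t$ begin with the items of utility at least $t$, by nondecreasing size, with ties broken identically. The other items follow in the order G or M, respectively.

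We use the packing G to assign a price to the space in each knapsack. If the unused space in every knapsack is worth little, the level rules reduce the problem to Section 3. Otherwise G, M, or a threshold rule gives an improvement.

### 4.2. Prices

Let $\lambda(a)$ be the largest efficiency of an item that fits $a$ and is not placed by G in $1,\dots,a$. Put $\lambda(a)=0$ if there is no such item. The *price* $\nu(a)=\min_{a'\ge a}\lambda(a')$ is nondecreasing in $a$. Let $R(a)$ be the set of items of efficiency at least $\nu(a)$ that G places in $a$, and put
$$g(a)=Q(a)-q(R(a)),\qquad w(a)=\nu(a)g(a),\qquad w_{\max}=\max_aw(a).$$
Set $y(b)=v(b)-\nu(a)q(b)$ for $b\in R(a)$, and $y(b)=0$ for items in none of these sets. Finally, put $W=\sum_a\nu(a)Q(a)$ and $Y=\sum_by(b)$.

Since G scans by nonincreasing efficiency,
$$q(b)>g(a)\quad\text{if }d(b)\ge\nu(a)\text{ and G does not place }b\text{ in }1,\dots,a.\tag{8}$$
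Applying (8) to the item defining $\lambda(a)$ shows that $R(a)\neq\varnothing$ whenever $\nu(a)>0$, and that $w_{\max}\le v_{\max}$.

**Lemma 6.** (i) *If $b$ fits $a$, then $v(b)\le\nu(a)q(b)+y(b)$. Consequently,*
$$V^*\le W+Y=\sum_av(R(a))+\sum_aw(a).$$

(ii) *Let $\nu(p)>0$ and $a\ge p$. At least $a-p+1$ items fit $a$, have efficiency at least $\nu(p)$, and are not placed by G in $1,\dots,p$. Their utilities exceed $w(p)$.*

(iii) $W+2Y+\sum_a(\nu(a)Q(a)-2w(a))^+\le2V_G+w_{\max}$.

*Proof.* (i) Suppose that $d(b)>\nu(a)=\lambda(a')$, where $a'\ge a$. Then G places $b$ in some $a''\le a'$, and $\nu(a'')\le\nu(a)$. So $b\in R(a'')$ and $y(b)\ge v(b)-\nu(a)q(b)$.

(ii) Take one item from each of $R(p+1),\dots,R(a)$ and the item defining $\lambda(a)$, and use (8).

(iii) Write $l(a)=q(R(a))$. We have
$$2V_G\ge W+2Y+\sum_a\nu(a)(l(a)-g(a)),$$
and the terms of the sum equal $\nu(a)Q(a)-2w(a)$. If $a<a'$ give negative terms, then $g(a)<l(a')$ by (8). Hence the sum of $g(a)-l(a)$ over the negative terms is at most $g(e)$, where $e$ is the last of their indices. Since prices are nondecreasing, these terms total at least $-w(e)$. Lemma 6 is proved. □

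In particular,
$$V^*+Y\le2V_G+w_{\max}\le 2V_G+v_{\max}.\tag{9}$$

### 4.3. The Case of Small $w_{\max}$

**Lemma 7.** *Consider a sequence of problems with $V_G\le(1/2+o(1))V^*$ and $w_{\max}=o(V^*)$. Each of the following families contains a packing of utility at least $(1/2+\varepsilon/6-o(1))V^*$:*

(i) *the direct packings of the rules $(\sigma,\pi)$, $\pi\in\Pi_L$, if the problem is in $\mathcal P_L$, where $L$ may vary;*

(ii) *the direct packings of $(\sigma,\mathrm{dec})$ together with the reverse packings of $(\sigma,\mathrm{inc})$, for arbitrary real data.*

*Proof.* Lemma 6 gives $Y=o(V^*)$, $W=(1+o(1))V^*$, and $\nu(m)Q(m)=o(V^*)$. For an optimal placement $O$, it also gives
$$\sum_a\nu(a)\bigl(Q(a)-q(O(a))\bigr)+\sum_a\sum_{b\in O(a)}\bigl(\nu(a)q(b)-v(b)\bigr)^+\le W+Y-V^*=o(V^*).\tag{10}$$

Call an item *exceptional* if it fits a knapsack whose price has a lower level than the item. Let $F_\sigma$ be the total utility of these items. Let $D_\sigma$ be the sum of $\nu(a)q(b)$ over all $a$ and all $b\in O(a)$ of lower level than $\nu(a)$.

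To estimate $F_\sigma$, let $a$ be the first knapsack that $b$ fits. If $\nu(a)\le\theta^{-1/S}d(b)$, then $y(b)\ge(1-\theta^{-1/S})v(b)$, so these items have total utility $o(V^*)$. Any other item is exceptional for at most one shift, and in that case $y(b)>0$, so G places it. Thus the mean of $F_\sigma$ over the shifts is at most $(1/S+o(1))V^*$.

The same bound holds for $D_\sigma$. Indeed, the terms with $d(b)\le\theta^{-1/S}\nu(a)$ total $o(V^*)$ by (10), and each other term occurs for at most one shift. Fix $\sigma$ with $F_\sigma+D_\sigma\le(2/S+o(1))V^*$.

For $j\in\mathbb Z$, let $A_j$ be the set of knapsacks whose prices have level $j$. Apply Section 3 to each nonempty $A_j$. Its regular items are the nonexceptional items of level $j$, and its placement is the restriction of $O$ to these items and knapsacks. Denote the parameters by $C_j$ and $\Delta_j$. Then
$$\sum_jt_jC_j\ge W/\theta,\qquad \sum_jt_j\Delta_j\le D_\sigma+F_\sigma+o(V^*).$$
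The second inequality uses (10) and $Q(m)\sum_jt_j\le Q(m)\nu(m)\theta/(\theta-1)$.

Stop a packing of the rule $(\sigma,\pi)$ after all items of level at least $j$ have been scanned. If the packing is direct, its action on $A_j$ is a run in the order $\pi$, because the regular items fit no earlier knapsack. If it is reverse, regard the regular items placed in knapsacks of higher levels as withdrawn. In both cases the additional items placed in $A_j$ are exceptional. Hence $\sum_jt_jf_j\le F_\sigma$ for each direct packing, and likewise for $f_j'$. The utility of the complete packing is at least $\sum_jt_j\ell_j$, or $\sum_jt_j\ell'_j$ in the reverse case.

Multiply the inequality of Lemma 4, or of Lemma 5, by $t_j$ and sum over $j$. A weighted mean of the utilities of the packings is at least
$$\left(\frac{1/2+\varepsilon}{1+\varepsilon}-\frac6{S\varepsilon}-o(1)\right)V^*\ge\left(\frac12+\frac\varepsilon6-o(1)\right)V^*.$$
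Lemma 7 is proved. □

### 4.4. The Case of Large $w_{\max}$

**Lemma 8.** *Consider a sequence of problems in the classes $\mathcal P_L$, with $J\to\infty$. If the packings G, M, and all $\mathrm G_t,\mathrm M_t$ have utility at most $(1/2+o(1))V^*$, then $w_{\max}=o(V^*)$.*

*Proof.* Suppose not. Pass to a subsequence and scale the utilities and thresholds so that $w_{\max}=1$ and $V^*=O(1)$. We write $x\approx x'$ for $x-x'\to0$ and pass to further subsequences as needed.

*Step 1: the last knapsacks.* Put $\hat w(a)=\max_{a'\le a}w(a')$. By Lemmas 6(ii) and 1(i), for every $\tau>0$ the packing M places at least $|\{a:\hat w(a)>\tau\}|$ items of utility greater than $\tau$. It also places an item of utility $v_{\max}$. Integration over $\tau$ gives $V_M\ge\sum_a\hat w(a)+v_{\max}-1$. Comparing with Lemma 6(i), we obtain
$$V^*/2\approx V_G\approx\sum_av(R(a))\approx\sum_aw(a)\approx\sum_a\hat w(a),\qquad v_{\max}\approx1.\tag{11}$$

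Only boundedly many $a$ have $\hat w(a)\ge1/2$. So there are constants $r\ge1$ and $\omega<1$ such that, with $p=m-r+1$, we have $w(a)\approx1$ for $a\ge p$ and $w(p-1)\approx\hat w(p-1)\approx\omega$. Put $\omega=0$ if $p=1$. The count above also holds for $\mathrm M_t$ when $\tau<t$. The same integration therefore gives:

(P) *For fixed $c>0$, neither M nor $\mathrm M_t$ with $t\approx1$ places $r+1$ items of utility at least $\omega+c$.*

Scale the sizes so that $\nu(p)=1$. Call an item *late* if it has efficiency at least 1 and G does not place it in $1,\dots,p$. By (8) and (11), late items have size and utility $\approx1$. For $a\ge p$ we thus have $\nu(a)\approx1$ and $g(a)\approx1$. For $a>p$ the nonempty set $R(a)$ consists of late items, so $Q(a)\ge2-o(1)$.

Let $O$ be optimal. Only boundedly many items of $O$ or of the packing G have utility above $1/2$, and we may assume that their utilities converge. Since $J\to\infty$, we can choose a threshold $t\approx1$ and a constant $\eta\in(0,1/2)$ with two properties. The set $K=\{b:v(b)\ge t\}$ contains all late items, and every item of $O$ or of the packing G outside $K$ has utility at most $1-\eta$.

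By Lemmas 6(ii) and 1(i) and by (P), the packings $\mathrm M_t$ and $\mathrm G_t$ place exactly $r$ items of $K$. These are the $r$ smallest, so their sizes are at most $1+o(1)$. Lemma 1(iii) gives $|O\cap K|\le2r-1$.

*Step 2: lowering the prices.* Put $\rho=1-\eta/2$ and $\nu'(a)=\min\{\nu(a),\rho\}$. If G places $b$ in $a\le p$, put $y'(b)=(v(b)-\nu'(a)q(b))^+$; otherwise put $y'(b)=0$. Let $K'$ consist of the items of $O\cap K$ that G does not place in $1,\dots,p$.

For $b\in O(a)$, consider the inequality $v(b)\le\nu'(a)q(b)+y'(b)$. If $\nu(a)\le\rho$, it follows as in Lemma 6(i), since the minimum defining $\nu(a)$ is attained before $p$. Otherwise it can fail only if $d(b)>\rho$ and $b$ was rejected by $p$. At that moment, by (11), the items in $p$ outside $R(p)$ had total size $o(1)$. So $q(b)\ge1-o(1)$ and $v(b)>1-\eta$. Thus $b\in K'$, and the inequality fails by at most $1-\rho+o(1)$.

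Summing over $O$ and using (11), we obtain
$$V^*\le\sum_{a\le p}\bigl(v(R(a))+\nu'(a)g(a)\bigr)+\rho\sum_{a>p}Q(a)-\sum_{b\notin O}y'(b)+(1-\rho)|K'|+o(1).$$
On the other hand, $V^*\approx\sum_{a\le p}(v(R(a))+w(a))+\sum_{a>p}Q(a)$. Therefore
$$\sum_{a\le p}(\nu(a)-\rho)^+g(a)+(1-\rho)\sum_{a>p}Q(a)+\sum_{b\notin O}y'(b)\le(1-\rho)|K'|+o(1).$$
The terms with $a\ge p$ already total at least $(1-\rho)(2r-1)-o(1)$. Also $y'(b)\ge(1-\rho)v(b)$ on $R(p)$. Hence $K'=O\cap K$ has exactly $2r-1$ elements, and
$$Q(a)\approx2\ \ (a>p),\qquad v(R(p)\setminus O)\approx0,\qquad \sum_{a<p}(\nu(a)-\rho)^+g(a)\approx0.\tag{12}$$
In particular, $R(p)\cap K=\varnothing$.

*Step 3: the packing $\mathrm G_t$.* Let $a_0\le p$ be the first knapsack that the smallest item of $K$ fits, and put $X=R(a_0)\cup\dots\cup R(p)$. The packings G and $\mathrm G_t$ agree before $a_0$. In the remaining knapsacks G collects $v(X)+r-1+o(1)$, while $\mathrm G_t$ collects $r-o(1)$ from $K$.

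We will show that $X\cap K=\varnothing$ and that the *loss*, the utility of the items of $X$ not placed by $\mathrm G_t$, is at most $1-c$ for a constant $c>0$. Then $\mathrm G_t$ has utility at least $V^*/2+c-o(1)$, a contradiction. There are three cases.

1\. Let $a_0<p$. The smallest item of $K$ is late, since otherwise Lemma 1(i), applied from $p-1$, would give $r+1$ placed items of $K$. Hence $\nu(a)=1$ for $a_0\le a\le p$. By (12), $g(p-1)\approx0$ and $\omega=0$.

For any $b\in X$, Lemma 1(i) applies from $p-1$ to the items of utility at least $\min\{v(b),t\}$ in the list M. By (P), all items of $X$ have utility $o(1)$, and hence size $o(1)$. In particular, $X\cap K=\varnothing$.

In $\mathrm G_t$, the items of $X$ reach the knapsacks $a\ge a_0$ immediately after $K$. The free space there is then at least $q(X)-o(1)$. There are boundedly many such knapsacks, as each contributes at least $1-o(1)$ to $W$. So, if an item of $X$ is rejected by all of them, this item and the subsequent items of $X$ have total size $o(1)$. They are the least efficient items of $X$, while $q(X)\ge Q(p-1)-g(p-1)\ge1-o(1)$ and $v(X)=O(1)$. The loss is $o(1)$.

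2\. Let $a_0=p$, and suppose that $r\ge2$ or that $q(X)$ is bounded away from zero. Now $X=R(p)$, and again its items reach the knapsacks $a\ge p$ immediately after $K$.

At that moment some knapsack has free space at least $(1-o(1))q(X)$. For $r=1$, this is $p$. For $r\ge2$, some $a>p$ has received at most one item of $K$ and has free space at least $1-o(1)$, whereas $q(X)=Q(p)-g(p)\le1+o(1)$.

The longest initial part of $X$ that fits in this space is placed. What remains is at most one item followed by a least efficient part of size $o(q(X))$. The loss is at most $1-\eta+o(1)$.

3\. Let $a_0=p=m$ and $q(X)\approx0$. Then $\omega=0$ by (8). The placement $O$ has one item of $K$, and it lies in $m$. Every other item of $O(m)$, and every item that fits $m-1$, has utility $o(1)$, since otherwise $\mathrm M_t$ would violate (P). By (12), the same is true of all items of $X$.

Put $X'=X\cap O(m)$ and $X''=(X\cap O)\setminus X'$. After $K$, the packing $\mathrm G_t$ has free space at least $q(X')$ in $m$. Filling it by efficiency loses at most one item against the fractional optimum, so it collects at least $v(X')-o(1)$ from $X$. The loss is at most $v(X'')+o(1)$.

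If $m=1$, then $X''$ is empty. Otherwise apply (9) to the knapsacks $1,\dots,m-1$ and the items of efficiency at least 10 that fit them. The items of $X$ of lower efficiency have total utility $o(1)$. Hence G places in these knapsacks items of efficiency at least 10 with total utility at least $v(X'')/2-o(1)$. Each of them has $y(b)\ge0.9v(b)$. The set $X$ contributes a further $v(X)-q(X)$ to $Y$, so $Y\ge1.45\,v(X'')-o(1)$. But $Y\le1+o(1)$ by (9) and (11). The loss is at most $0.7+o(1)$.

Lemma 8 is proved. □

### 4.5. The Main Results

**Theorem 2.** *There are absolute constants $\delta_0,c_0>0$ such that $k(\delta_0,L)\le c_0L$ for all $L\ge1$. Consequently, $k(\delta,L)=\Theta(L)$ for every fixed $\delta\in(0,\delta_0]$.*

*Proof.* Take G, M, the level rules with $\pi\in\Pi_L$, and the threshold rules with parameter $J$. There are at most $2+S(45L+2)+2(JL+1)$ of them. Suppose that for every $J$ there are $L$ and a problem in $\mathcal P_L$ on which all their packings have utility less than $(1/2+1/J)V^*$. By Lemma 8, $w_{\max}=o(V^*)$ along this sequence, which contradicts Lemma 7(i). So one value of $J$ works for all $L$, and we take $\delta_0=1/J$. The lower bound is Corollary 1. Theorem 2 is proved. □

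**Theorem 3.** *There are a constant $\delta_1>0$ and a finite set of rules with the following property. For every problem with real data and $v_{\max}\le\delta_1V^*$, the direct or the reverse packing of one of these rules has utility at least $(1/2+\delta_1)V^*$. No such constant and finite set exist if only direct packings are allowed.*

*Proof.* Take G and the $2S$ rules $(\sigma,\mathrm{dec})$ and $(\sigma,\mathrm{inc})$. Since $w_{\max}\le v_{\max}$, counterexamples with $\delta_1\to0$ would contradict Lemma 7(ii). The last assertion follows from Corollary 1. Theorem 3 is proved. □

## CONCLUSION

With the knapsacks taken by nondecreasing size, the ratio 0.5 of [1] can be improved by adding fixed orderings of the items. For integer data up to $2^L$, any sufficiently small fixed improvement takes $\Theta(L)$ orderings. When every utility is small relative to the optimum, the linear lower bound persists, but allowing the reverse order of the knapsacks reduces the number to a constant.

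The upper bounds are existence results. The constants $\delta_0$ and $\delta_1$ come from limit arguments, and the colorings from a random choice. The largest ratio attainable with $O(L)$ rules remains to be determined.
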